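# Exact Decomposition of Two-Stage Distributionally Robust Mixed Integer Programs with Polyhedral Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Huang and Mehrotra gave a finitely convergent decomposition algorithm for two-stage distributionally robust mixed binary programs with finitely many scenarios and relatively complete recourse. In this paper we extend finite convergence to infinitely many right-hand side scenarios and drop relatively complete recourse. The first stage is binary and the recourse is general mixed integer. The support consists of finitely many polyhedral cells, which may be continuous or discrete and may be unbounded. Within a cell only the right-hand side varies. The ambiguity set is defined by compact convex constraints on the probabilities and first moments of the cells, subject to a Slater-type condition. This covers every ambiguity set on a finite support, as well as Kantorovich (Wasserstein) balls of positive radius in the $\ell_1$ norm around finitely supported distributions. We show that the worst-case expectation is determined exactly by a finite list of second-stage programs. The list is the same for all first-stage decisions, and its length is bounded independently of the size of the cells. Given a distribution separation oracle, an integer L-shaped algorithm on this list terminates with an exact optimum. The main tool is a local midpoint convexity theorem for mixed integer value functions, whose step is polynomial in the number of variables and the largest subdeterminant. Examples show the limits of the reduction.

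## 1. Introduction

Distributionally robust optimization evaluates a decision under the least favorable distribution in an ambiguity set. When the recourse is a linear program with a random right-hand side, the recourse function is convex. Under first-moment information, the search for a worst case can then be confined to vertices of the support. Integer recourse destroys this convexity, and the finitely convergent decomposition algorithms of [2, 3, 15, 16] start from a finite list of scenarios.

We study the following two-stage distributionally robust mixed integer program (TSDR-MIP), in which no such list is given:

$$\min\{c^Tx+\mathcal Q(x): x\in X\},\qquad \mathcal Q(x):=\sup_{P\in\mathfrak P}\mathbb E_P[\mathcal Q_j(x,\xi)],\tag{1}$$

where $X:=\{x\in\{0,1\}^p:Ax\ge b\}$. A scenario is a pair $(j,\xi)$, with $j\in\{1,\dots,J\}$ and $\xi$ in the *cell*

$$\Xi_j:=\{\xi\in\mathbb Z^{d_1}\times\mathbb R^{d-d_1}:H_j\xi\le h_j\}.\tag{2}$$

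Cells may overlap. The recourse function is

$$\mathcal Q_j(x,\xi):=\min\{g_j^Ty:\ W_jy\ge r_j+S_j\xi-T_jx,\ y\in\mathbb Z^{q_1}\times\mathbb R^{q-q_1}\}.\tag{3}$$

Here $W_j$ has $m$ rows, which include any bounds on $y$. The data $g_j,W_j,S_j,T_j,H_j$ are integer, and $c,A,b,r_j,h_j$ are rational. We set $\mathcal Q(x):=+\infty$ if (3) is infeasible for some scenario.

For a distribution $P$ on the scenarios with $\mathbb E_P\|\xi\|<\infty$, let $M_j(P)=(M_j^0,M_j^1)\in\mathbb R\times\mathbb R^d$ be the integral of $(1,\xi)$ over the scenarios with index $j$. The ambiguity set is

$$\mathfrak P:=\{P:(M_1(P),\dots,M_J(P))\in\mathcal C\}.\tag{4}$$

We make three assumptions.

1. For every $j$, the cell $\Xi_j$ is nonempty, $H_j$ has rank $d$, and $\{\pi\ge0:W_j^T\pi=g_j\}\neq\emptyset$.
2. The set $\mathcal C$ is compact and convex, and $\sum_jM_j^0=1$ on $\mathcal C$. Some $P^\circ\in\mathfrak P$ gives every *infinite* cell $\Xi_j$ a positive probability and a conditional mean in the relative interior of $\operatorname{conv}\Xi_j$.
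3. Given finitely many vectors $\chi_k\in\mathbb R^{1+d}$, grouped into index sets $\mathcal A_1,\dots,\mathcal A_J$, and values $u_k$, an oracle solves the *distribution separation problem*

$$\max_{v\in\mathcal V}\sum_ku_kv_k,\qquad \mathcal V:=\Big\{v\ge0:\Big(\sum_{k\in\mathcal A_j}v_k\chi_k\Big)_{j=1}^J\in\mathcal C\Big\},\tag{5}$$

whenever $\mathcal V$ is nonempty and compact. If $\mathcal C$ is a rational polytope, then (5) is a linear program.

### 1.1 Contributions of this paper

Under Assumptions 1 and 2, we construct finitely many second-stage programs, called *atoms*, whose values determine $\mathcal Q(x)$ exactly through (5) for every $x\in X$ (Theorem 2). With the oracle of Assumption 3, this gives a decomposition algorithm that solves (1) exactly in finitely many iterations (Theorem 3).

The number of atoms of cell $j$ is bounded in terms of $(W_j,g_j,S_j,H_j)$ alone. The bound does not involve $h_j$, $r_j$, $T_j$ or $\mathcal C$. If the cell is the set of integer points of a box, it has at most

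$$(2R)^d+d\ \text{ atoms},\qquad R=n\Delta^2(n+\Delta+2),\quad n=q+m+1,$$

where $\Delta\ge1$ bounds the absolute subdeterminants of $[W_j\ S_j]$. The radius $R$ comes from a convexity property of mixed integer value functions (Theorem 1).

The model includes the following cases.

- *Finite support with an arbitrary ambiguity set.* Use one cell $\Xi_j=\{0\}$ for each scenario, and let $\mathcal C$ describe the closed convex hull of the ambiguity set. Then (5) is the separation problem of [2], and the atoms are the original scenarios. Every instance of [2, Theorem 2] with finite recourse values is therefore covered.
- *Kantorovich balls and piecewise linear moment sets*, as specified in Section 1.7, on continuous or unbounded supports.
- *Large discrete supports.* On $\{0,\dots,U\}^d$, the algorithm of [2] solves $(U+1)^d$ subproblems per iteration. For a Kantorovich ball around $N$ data points, ours solves at most $N(4R)^d$, whatever the values of $U$ and the radius.

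### 1.2 Significance of infinite supports

An ambiguity set restricted to observed scenarios can reweight the data, but it cannot move probability to outcomes that have not been observed. With integer recourse, a very small move can force the purchase of a whole additional unit. A finer grid does not give an exact answer either: in Example 2, no finite set of actual scenarios reproduces the worst-case expectation. For this reason our atoms include one-sided limits of scenarios. They also include directions along which mass escapes to infinity.

### 1.3 Literature review of decomposition algorithms

The integer L-shaped method is due to Laporte and Louveaux [13]. Bansal, Huang and Mehrotra [2] combine it with parametric cuts and distribution separation. Their finite convergence theorem has been extended to disjunctive programs [3], mixed integer conic programs [16] and mixed integer convex programs [15], in each case with finitely many scenarios. Van der Laan and Romeijnders [12] treat general mixed integer first stages when the distribution is known.

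For continuous supports and *linear* recourse, reformulations and decomposition algorithms are given by Mohajerin Esfahani and Kuhn [18], Duque, Mehrotra and Morton [9], and Qi and Yang [20]. Mass escaping to infinity already appears in [18]. Tian and Zeng [24] analyze column generation methods that stop with an $\epsilon$-optimal solution on possibly unbounded sample spaces. The form (4) follows the event-wise ambiguity sets of Chen, Sim and Xiong [7].

### 1.4 Literature review of ambiguous integer recourse

The bounds of Edmundson and Madansky [17] and of Ben-Tal and Hochman [5] identify finitely supported worst cases for convex functions. Theorem 2 is a counterpart for mixed integer recourse.

The closest work is that of Postek, Romeijnders, den Hertog and van der Vlerk [19]. Under mean and mean absolute deviation information, they obtain exact results for continuous recourse and approximations with error bounds for integer recourse. For *simple* integer recourse, Xie and Ahmed [25] derive a closed form under mean and support information, and van Beesten, Romeijnders and Morton [4] study Wasserstein ambiguity. Zhang, Li and Han [26] derive finite convex relaxations for integer recourse. We know of no earlier exact reduction for general mixed integer recourse whose size is independent of the size of the support.

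### 1.5 Literature review of value functions

The piecewise polyhedral structure of mixed integer value functions goes back to Blair and Jeroslow [6]. The proximity and sensitivity arguments that we use are those of Cook, Gerards, Schrijver and Tardos [8]. Related questions about feasibility for all right-hand sides in a given set are studied in [1, 11].

Eisenbrand and Rothvoss [10] and Ligthart [14] show that integer value functions extend to convex functions on each residue class of a suitable modulus. This periodic convexity motivated Theorem 1, and Ligthart also proves midpoint convexity by exchanging a vector between two solutions. For pure integer recourse on bounded discrete supports, periodic convexity would already localize the worst case. However, a step that works for all right-hand sides at once can be forced to be exponential in $\Delta$ (Remark 1). We let the step depend on the right-hand side and obtain a polynomial bound.

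### 1.6 Organization of this paper

Section 2 proves the convexity theorem and the finite reduction. Section 3 presents the algorithm, proves its finite convergence, and treats other first-stage domains. Section 4 gives examples that limit further extensions, and Section 5 concludes.

### 1.7 Examples of ambiguity sets

In both examples, all cells share the same recourse data, and (5) is a linear program.

**Kantorovich set.** Let the support $\Xi$ have the form (2), with no rank condition. Let the reference distribution put mass $v_i^*>0$ on rational points $\xi^i\in\Xi$, $i=1,\dots,N$, and let $\epsilon>0$ be rational. For each $i$ and each $s\in\{-1,1\}^d$, take the cell

$$\Xi_{is}:=\{\xi\in\Xi:s_l(\xi_l-\xi^i_l)\ge0,\ l=1,\dots,d\}.$$

Put $D_{isl}:=s_l(M^1_{is,l}-M^0_{is}\xi^i_l)$, and let $\mathcal C$ be the polytope

$$M^0_{is}\ge0,\qquad \sum_sM^0_{is}=v^*_i,\qquad D_{isl}\ge0,\qquad \sum_{i,s,l}D_{isl}\le\epsilon .$$

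The members of $\mathfrak P$ are transport plans of $\ell_1$ cost at most $\epsilon$, so the law of $\xi$ ranges over the Kantorovich ball. Each cell is nonempty and has a constraint matrix of rank $d$. Assumption 2 always holds: move a sufficiently small mass from $\xi^i$ into each $\Xi_{is}$, with mean in the relative interior of $\operatorname{conv}\Xi_{is}$.

**Moment matching set.** Suppose that bounds are imposed on the expectations of continuous, rational, piecewise affine functions. Choose cells on which all these functions are affine. The bounds are then linear in $M(P)$. Together with $M_j^0\ge0$, $\sum_jM_j^0=1$ and $H_jM_j^1\le M_j^0h_j$, they define $\mathcal C$.

For example, let $\xi$ be continuous, fix its mean $\bar\xi$ in the interior of the support, and impose positive upper bounds on all $\mathbb E|\xi_l-\bar\xi_l|$. The cells are the parts of the support in the orthants at $\bar\xi$, and $\mathcal C$ is a polytope. The uniform distribution on the points $\bar\xi+\varepsilon s$, $s\in\{-1,1\}^d$, satisfies Assumption 2 for small $\varepsilon>0$.

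## 2. Reduction of TSDR-MIP to finitely many subproblems

### 2.1 Local midpoint convexity

Fix $W\in\mathbb Z^{m\times q}$, a direction $f\in\mathbb Z^m$, and a cost $g\in\mathbb R^q$ with $\{\pi\ge0:W^T\pi=g\}\ne\emptyset$. For $\beta\in\mathbb R^m$ let

$$V(\beta):=\inf\{g^Ty:Wy\ge\beta,\ y\in\mathbb Z^{q_1}\times\mathbb R^{q-q_1}\}\in\mathbb R\cup\{+\infty\},$$

and let $V_{LP}(\beta)$ be the value of the linear relaxation. We call $Wy-\beta$ the *slack* of $y$ at $\beta$.

Consider the $(q+1)$-dimensional subspace $\mathcal L:=\{(y,t,\sigma):\sigma=Wy-tf\}$. A *circuit* is a nonzero vector of $\mathcal L$ with inclusion-minimal support and coprime integer entries. Let $\Delta(W,f)$ be the largest absolute entry of a circuit. By Cramer's rule, it is at most the larger of 1 and the largest absolute subdeterminant of $[W\ f]$.

We use the conformal decomposition theorem [21]. Every vector of $\mathcal L$ is a sum $\sum_k\mu_k(y^k,t_k,\sigma^k)$ of at most $q+1$ circuits with $\mu_k>0$, where each nonzero entry of each circuit has the sign of the corresponding entry of the vector. Suppose the vector is the difference of two points with nonnegative slacks. Then any partial move between them, with coefficients in $[0,\mu_k]$, keeps the slack nonnegative.

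Throughout this subsection, $n\ge q+1$ and $\Delta\ge\Delta(W,f)$ are integers, and

$$R:=n\Delta^2(n+\Delta+2).\tag{6}$$

The first lemma is the argument of [8] in the form that we need.

**Lemma 1.** *Suppose that $V(\beta)<\infty$.*

*(a) The infimum is attained, and $V_{LP}(\beta)\le V(\beta)\le V_{LP}(\beta)+n\Delta\|g\|_1$.*

*(b) Let $y$ be optimal at $\beta$, and suppose that $V(\beta+tf)<\infty$. Then some optimal solution at $\beta+tf$ has a slack that differs from the slack of $y$ at $\beta$ by at most $(n+|t|)\Delta$ in every entry.*

*Proof.* (a) Let $y^*$ solve the relaxation, and let $y$ be any feasible mixed integer point. Decompose $(y-y^*,0,W(y-y^*))$ and put $w:=\sum_k\lfloor\mu_k\rfloor y^k\in\mathbb Z^q$. The point $y^*+w$ is feasible for the relaxation, so $g^Tw\ge0$. Hence $y-w$ is a feasible mixed integer point that costs no more than $y$, and $\|y-w-y^*\|_\infty\le n\Delta$. The minimization can therefore be restricted to a compact set, and both claims follow.

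(b) Let $y''$ be optimal at $\beta+tf$. Decompose $(y''-y,\ t,\ W(y''-y)-tf)$ and put $w:=\sum_{k:t_k=0}\lfloor\mu_k\rfloor y^k$. The point $y+w$ is feasible at $\beta$, so $g^Tw\ge0$. Thus $y''-w$, which is feasible at $\beta+tf$, is optimal there. Its slack differs from that of $y$ by

$$\sum_{k:t_k=0}(\mu_k-\lfloor\mu_k\rfloor)\sigma^k+\sum_{k:t_k\ne0}\mu_k\sigma^k .$$

The bound follows from $\sum_{k:t_k\neq0}\mu_k\le\sum_k\mu_k|t_k|=|t|$. $\square$

**Lemma 2.** *Let $t_1,\dots,t_s\in\{1,\dots,\Delta\}$ have greatest common divisor $\gamma$, and let $u_1,\dots,u_s\ge\Delta$ be integers. Every multiple $a$ of $\gamma$ with $\Delta^2\le a\le\sum_k(u_k-\Delta)t_k$ equals $\sum_k\nu_kt_k$ for some integers $0\le\nu_k\le u_k$.*

*Proof.* Assume that $t_1$ is the largest of the $t_k$. Form a list with $u_k-\Delta$ copies of each $t_k$, and let $a'$ be its largest initial sum, possibly empty, not exceeding $a-t_1^2$. Then

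$$t_1^2\le a-a'<t_1^2+t_1 .$$

Since $\gamma$ divides $a-a'$, this number is congruent modulo $t_1$ to a sum of terms from $t_2,\dots,t_s$, with repetitions allowed. A shortest such sum $a''$ has fewer than $t_1$ terms. Otherwise two of its initial sums would be congruent, and the terms between them could be deleted.

Hence $a''<t_1^2$, and $a-a'-a''$ is a sum of at most $t_1$ copies of $t_1$. Each index is used at most $\Delta$ times beyond its use in $a'$. $\square$

**Theorem 1 (Local midpoint convexity).** *For every $\beta\in\mathbb R^m$ there is an $a\in\{1,\dots,R\}$ such that*

$$2V(\beta)\le V(\beta+af)+V(\beta-af).\tag{7}$$

*Proof.* We may assume that $V(\beta\pm af)<\infty$ for all $a\in\{1,\dots,R\}$, since (7) is otherwise trivial. Let $y^\pm$ be optimal at $\beta\pm Rf$, with slacks $\sigma^\pm$. Take a conformal decomposition

$$(y^+-y^-,\ 2R,\ \sigma^+-\sigma^-)=\sum_k\mu_k(y^k,t_k,\sigma^k),\qquad 0\le t_k\le\Delta .$$

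Put $D:=(n+\Delta)\Delta$ and $G:=\{k:t_k\ge1,\ \mu_k\ge D+\Delta\}$. For $k\in G$ let $u_k:=\lfloor\mu_k\rfloor-D\ge\Delta$. For $k\notin G$ we have $(\mu_k-D-\Delta-1)t_k\le0$. Therefore

$$\sum_{k\in G}(u_k-\Delta)t_k\ \ge\ \sum_k(\mu_k-D-\Delta-1)t_k\ \ge\ 2R-n\Delta(D+\Delta+1)\ \ge\ R .$$

In particular, $G\neq\emptyset$. Let $\gamma:=\gcd\{t_k:k\in G\}$, and let $a$ be the largest multiple of $\gamma$ not exceeding $R$. Then $a>R-\Delta\ge\Delta^2$. By Lemma 2, $a=\sum_{k\in G}\nu_kt_k$ with integers $0\le\nu_k\le\mu_k-D$. Define

$$w:=\sum_{k\in G}\nu_ky^k\in\mathbb Z^q,\qquad \bar\sigma:=\sum_{k\in G}\nu_k\sigma^k=Ww-af .$$

Since $R-a<\Delta$, Lemma 1(b) gives optimal solutions $\hat y^\pm$ at $\beta\pm af$ whose slacks satisfy $\hat\sigma_i^\pm\ge\sigma_i^\pm-D$ for all $i$. We claim that

$$-\hat\sigma^-\le\bar\sigma\le\hat\sigma^+ .$$

Suppose that $\bar\sigma_i>0$. By conformality, $\sigma^k_i\ge0$ for all $k$, and $\sigma_i^k\ge1$ for some $k\in G$. Hence

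$$\bar\sigma_i\le\sum_{k\in G}(\mu_k-D)\sigma^k_i\le\sigma_i^+-\sigma_i^--D\le\hat\sigma_i^+ .$$

If $\bar\sigma_i<0$, the same argument gives $-\bar\sigma_i\le\sigma_i^--\sigma_i^+-D\le\hat\sigma_i^-$. Since $\hat\sigma^\pm\ge0$, this proves the claim.

The mixed integer points $\hat y^+-w$ and $\hat y^-+w$ have slacks $\hat\sigma^+-\bar\sigma$ and $\hat\sigma^-+\bar\sigma$ at $\beta$. Both are therefore feasible at $\beta$. Their costs add up to $V(\beta+af)+V(\beta-af)$, which proves (7). $\square$

**Remark 1.** A polynomial bound is possible only because $a$ may depend on $\beta$. Minimize $u$ subject to $u+\sum_{k=1}^\Delta ky_k=\beta_0$, $u\ge0$, and bounds on the integer variables $y_k$. Let $f$ increase $\beta_0$ by one. All circuit entries are at most $\Delta$ in absolute value. The bounds are part of the right-hand side, so we may fix every integer variable except $y_k$ at zero and give $y_k$ a wide range. The value is then $\beta_0\bmod k$, and (7) at $\beta_0=k-1$ forces $k$ to divide $a$. A common step must thus be a multiple of $\operatorname{lcm}(1,\dots,\Delta)=2^{\Theta(\Delta)}$.

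### 2.2 Localizing the worst case

In this subsection and the next, we fix a cell satisfying Assumption 1 and omit its index $j$.

Let $E$ be the finite set of vectors $e\in\mathbb Z^d$ with coprime entries such that the rows of $H$ orthogonal to $e$ have rank $d-1$. The subset $E_\infty:=\{e\in E:He\le0\}$ generates the recession cone of $\{\xi:H\xi\le h\}$. Set

$$n:=q+m+1,\qquad\Delta:=\max_{e\in E}\Delta(W,Se),\qquad\tau:=R\max_{e\in E}\|He\|_\infty,\tag{8}$$

with $R$ given by (6). Any integer upper bound on $\Delta$ may be used instead.

The *corner set* $\Xi^c$ consists of those $\xi\in\Xi$ for which the rows $H_i$ with $h_i-H_i\xi<\tau$ have rank $d$. For a box, these are the points at $\ell_\infty$ distance less than $R$ from a vertex. For $e\in E_\infty$ let

$$\mathcal Q^\infty(e):=\min\{g^Ty:Wy\ge Se,\ y\in\mathbb R^q\}.$$

**Proposition 1.** *Let $x\in\mathbb R^p$, and let $g$ be any real cost vector with $\{\pi\ge0:W^T\pi=g\}\ne\emptyset$.*

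*(a) Suppose that $\mathcal Q(x,\cdot)$ is finite on $\Xi$. If $\alpha+\lambda^T\xi\ge\mathcal Q(x,\xi)$ on $\Xi^c$ and $\lambda^Te\ge\mathcal Q^\infty(e)$ on $E_\infty$, then $\alpha+\lambda^T\xi\ge\mathcal Q(x,\xi)$ on $\Xi$.*

*(b) The function $\mathcal Q(x,\cdot)$ is finite on $\Xi$ if and only if it is finite on $\Xi^c$ and $\mathcal Q^\infty$ is finite on $E_\infty$.*

*Proof.* (a) Every vertex $\pi$ of $\{\pi\ge0:W^T\pi=g\}$ satisfies $\pi^TSe\le\mathcal Q^\infty(e)\le\lambda^Te$ for $e\in E_\infty$. Hence $\pi^TS\xi-\lambda^T\xi$ is bounded above on $\Xi$. By duality and Lemma 1(a), so is $\mathcal Q(x,\xi)-\lambda^T\xi$.

Fix $\bar\xi\in\Xi$ and $\varepsilon>0$. On $\Lambda:=(\bar\xi+\mathbb Z^d)\cap\Xi$, consider

$$\Psi(\xi):=\mathcal Q(x,\xi)-\lambda^T\xi-\varepsilon\sum_i(h_i-H_i\xi).$$

The last sum is nonnegative and has bounded sublevel sets in $\Xi$, because $H$ has rank $d$. Only finitely many points of $\Lambda$ therefore satisfy $\Psi(\xi)\ge\Psi(\bar\xi)$. Let $\xi^*$ be the lexicographically largest maximizer of $\Psi$ on $\Lambda$.

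Suppose that $\xi^*\notin\Xi^c$. Extend the rows with $h_i-H_i\xi^*<\tau$ to a set of rows of rank $d-1$, and let $e\in E$ be orthogonal to this set. By the definition of $\tau$, we have $\xi^*\pm ae\in\Lambda$ for $a=1,\dots,R$. Theorem 1 with $f=Se$ gives such an $a$ with

$$2\Psi(\xi^*)\le\Psi(\xi^*+ae)+\Psi(\xi^*-ae).$$

Both points $\xi^*\pm ae$ are then maximizers, and one is lexicographically larger than $\xi^*$. This is a contradiction.

Hence $\xi^*\in\Xi^c$, and $\Psi(\bar\xi)\le\Psi(\xi^*)\le\alpha$. Letting $\varepsilon\to0$ proves (a).

(b) Suppose that $\mathcal Q^\infty(e)=+\infty$ for some $e\in E_\infty$. Farkas' lemma gives $\rho\ge0$ with $W^T\rho=0$ and $\rho^TSe>0$. For any $\xi\in\Xi$, the scenario $\xi+te$ is then infeasible for large integers $t$. This proves necessity.

For sufficiency, consider the auxiliary recourse problem

$$\min\{\mathbf 1^Tu:\ Wy+u\ge r+S\xi-Tx,\ u\ge0,\ y\in\mathbb Z^{q_1}\times\mathbb R^{q-q_1}\}.$$

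It has $q+m=n-1$ variables, is always feasible, and has a dual feasible relaxation. By Lemma 1(a), its value is zero exactly when (3) is feasible.

Its circuit entries are also bounded by $\Delta$. Indeed, its subspace consists of the vectors $(y,u,t,\sigma,\sigma')$ with $\sigma'=u$ and $\sigma-u=Wy-tf$. If a circuit has both $u_i\ne0$ and $\sigma_i\ne0$ for some $i$, minimality forces its only nonzero entries to be $u_i=\sigma_i=\sigma_i'=\pm1$. Otherwise $(y,t,\sigma-u)$ is a circuit of $\mathcal L$ with the same largest absolute entry.

The proof of (a) therefore applies to the auxiliary problem with the same corner set. Taking $\alpha=0$ and $\lambda=0$ shows that its value vanishes on $\Xi$. $\square$

### 2.3 Constructing the subproblems

The corner set is bounded, but it may be infinite when $\xi$ has continuous coordinates. We split it into pieces on which the recourse function is affine for all integer $x$ simultaneously.

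Write $W=[W^I\ W^C]$ and $g=(g^I,g^C)$ according to the integer and continuous recourse variables. Let $\Pi$ be the vertex set of $\{\pi\ge0:(W^C)^T\pi=g^C\}$, and let $\delta$ be a positive common denominator of these vertices. Let $\Gamma$ be a finite set of integer generators of $\{\rho\ge0:(W^C)^T\rho=0\}$. For pure integer recourse, $\Pi=\{0\}$ and $\Gamma$ consists of the unit vectors.

Let $\Phi$ be the following finite family of affine functions of $\xi$:

$$h_i-H_i\xi,\qquad \xi_l\ \ (l\le d_1),\qquad\rho^T(r+S\xi)\ \ (\rho\in\Gamma),\qquad\delta(\pi-\pi')^T(r+S\xi)\ \ (\pi,\pi'\in\Pi).\tag{9}$$

A *tile* is a maximal subset of $\mathbb R^d$ on which $\lfloor\varphi\rfloor$ and $\lceil\varphi\rceil$ are constant for every $\varphi\in\Phi$. Each tile is the relative interior of a rational polytope. Both $\Xi$ and $\Xi^c$ are unions of tiles, since $\tau$ is an integer.

For each tile $F\subseteq\Xi$, choose a rational point $\xi_F\in F$. For each vertex $\xi$ of the closure $\bar F$, define

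$$\begin{aligned}Q_{F,\xi}(x):=\min\ &(g^I)^Tz+(g^C)^Ty\\ \text{s.t. }&W^Iz+W^Cy\ge r+S\xi-Tx,\\ &W^Iz+W^Cy'\ge r+S\xi_F-Tx,\\ &z\in\mathbb Z^{q_1},\quad y,y'\in\mathbb R^{q-q_1}.\end{aligned}\tag{10}$$

In this program the integer decision must be feasible inside the tile, while the cost is charged at the vertex. If $F$ is a single point, then (10) reduces to (3).

The set of *atoms* of the cell has two kinds of elements.

- A *point atom* is a pair $k=(F,\xi)$, where $F\subseteq\Xi^c$ is a tile and $\xi$ is a vertex of $\bar F$. It has $\chi_k:=(1,\xi)$ and $Q_k:=Q_{F,\xi}$.
- A *ray atom* is a vector $k=e\in E_\infty$. It has $\chi_k:=(0,e)$ and $Q_k(x):=\mathcal Q^\infty(e)$.

The atoms can be listed by finite enumeration. We call $x\in\mathbb R^p$ *admissible* if $x\in\mathbb Z^p$ or if $d_1=d$.

**Lemma 3.** *Let $x$ be admissible, and let $F\subseteq\Xi$ be a tile. Then one of the following holds.*

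*(i) $\mathcal Q(x,\cdot)=+\infty$ on $F$, and $Q_{F,\xi}(x)=+\infty$ at every vertex $\xi$ of $\bar F$.*

*(ii) $\mathcal Q(x,\cdot)$ agrees on $F$ with an affine function whose value at every vertex $\xi$ of $\bar F$ is $Q_{F,\xi}(x)$.*

*Proof.* If $d_1=d$, then $F$ is a point and the claim is immediate. Assume that $x\in\mathbb Z^p$.

An integer vector $z$ extends to a feasible solution of (3) exactly when

$$\rho^T(r+S\xi-Tx-W^Iz)\le0\qquad\text{for all }\rho\in\Gamma .$$

Each left-hand side is a member of $\Phi$ plus an integer, so its sign is constant on $F$. The set $Z$ of feasible $z$ is thus the same throughout $F$. If $Z=\emptyset$, then (i) holds.

Otherwise, duality gives $\mathcal Q(x,\xi)=\min_{z\in Z}\max_{\pi\in\Pi}\psi_{z,\pi}(\xi)$ on $F$, where

$$\psi_{z,\pi}(\xi):=(g^I)^Tz+\pi^T(r+S\xi-Tx-W^Iz).$$

Each function $\delta(\psi_{z,\pi}-\psi_{z',\pi'})$ is a member of $\Phi$ plus an integer, so its sign is also constant on $F$. Let $z^*$ attain the minimum at $\xi_F$, and let $\pi^*$ attain the corresponding maximum. Throughout $F$ we then have

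$$\max_\pi\psi_{z,\pi}\ \ge\ \psi_{z^*,\pi^*}=\max_\pi\psi_{z^*,\pi}\qquad(z\in Z).$$

By continuity, these relations extend to $\bar F$, and every $z\in Z$ remains feasible there. The value of (10) is $\min_{z\in Z}\max_\pi\psi_{z,\pi}(\xi)$, so it equals $\psi_{z^*,\pi^*}(\xi)$. $\square$

### 2.4 Exactness and size of the reduction

Let $\mathcal A_j$ be the set of atoms of cell $j$, let $\mathcal A$ be the disjoint union of these sets, and define $\mathcal V$ by (5).

**Theorem 2 (Finite reduction).** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $x$ be admissible. Then $\mathcal Q(x)=+\infty$ if and only if $Q_k(x)=+\infty$ for some atom $k$. Otherwise $\mathcal V$ is nonempty and compact, and*

$$\mathcal Q(x)=\max_{v\in\mathcal V}\sum_{k\in\mathcal A}v_kQ_k(x).\tag{11}$$

*(b) The number $|\mathcal A_j|$ is bounded by a function of $(W_j,g_j,S_j,H_j)$ alone. If $d_1=d$ and $H_j$ has $\ell$ rows, then, with the parameters (8) of that cell,*

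$$|\mathcal A_j|\le\binom{\ell}{d}\tau^d+\binom{\ell}{d-1}.$$

*If moreover the rows of $H_j$ are distinct signed unit vectors, then $|\mathcal A_j|\le(2R)^d+d$.*

*Proof.* (a) By Proposition 1(b) and Lemma 3, some scenario is infeasible exactly when some atom is infeasible. Assume from now on that all are feasible.

For each cell, define the convex cones

$$\mathcal N_j:=\operatorname{cone}\{(1,\xi,u):\xi\in\Xi_j,\ u\le\mathcal Q_j(x,\xi)\},$$

$$\hat{\mathcal N}_j:=\operatorname{cone}\big(\{(\chi_k,Q_k(x)):k\in\mathcal A_j\}\cup\{(0,0,-1)\}\big),$$

where $\operatorname{cone}$ denotes the set of finite nonnegative combinations. The second cone is polyhedral by (b), whose proof does not use (a).

*Step 1: $\mathcal N_j\subseteq\hat{\mathcal N}_j$.* Take a linear form with coefficients $(\alpha,\lambda,-\kappa)$ that is nonnegative on $\hat{\mathcal N}_j$. Then $\kappa\ge0$, and $\lambda^Te\ge\kappa\mathcal Q^\infty(e)$ for every ray atom $e$.

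By Lemma 3, each vector $(1,\xi,\mathcal Q_j(x,\xi))$ with $\xi\in\Xi_j^c$ is a convex combination of the vectors $(\chi_k,Q_k(x))$ belonging to its tile. Hence $\alpha+\lambda^T\xi\ge\kappa\mathcal Q_j(x,\xi)$ on $\Xi_j^c$. Proposition 1(a), applied to the cost $\kappa g_j$, extends this inequality to $\Xi_j$. The form is thus nonnegative on $\mathcal N_j$, and Farkas' lemma gives the inclusion.

*Step 2: $(\chi_k,Q_k(x))$ lies in the closure of $\mathcal N_j$ for every $k\in\mathcal A_j$.* For a point atom, this follows from Lemma 3 by approaching the vertex from within the tile.

For a ray atom $e$, let $\pi$ be dual optimal for $\mathcal Q^\infty(e)$, and fix $\xi\in\Xi_j$. By weak duality, $\mathcal N_j$ contains

$$\big(1,\ \xi+te,\ \pi^T(r_j+S_j\xi-T_jx)+t\mathcal Q^\infty(e)\big)$$

for every positive integer $t$. Divide by $t$ and let $t\to\infty$.

*Step 3: the inequality "$\le$" in (11).* Let $P\in\mathfrak P$. The recourse function is measurable by Lemma 3, and it grows at most linearly by Lemma 1(a). It is therefore integrable.

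By Step 1, the integral of $(1,\xi,\mathcal Q_j(x,\xi))$ over cell $j$ lies in the closed convex cone $\hat{\mathcal N}_j$. Writing these integrals in terms of the generators gives $v\in\mathcal V$ with $\sum_kv_kQ_k(x)\ge\mathbb E_P[\mathcal Q_j(x,\xi)]$.

In particular, the closed set $\mathcal V$ is nonempty. It is also bounded. The weights of the point atoms sum to one, and $\mathcal C$ is bounded, so in each cell the weighted sum of the rays is bounded. Since $-\mathbf 1^TH_je>0$ for every ray atom $e$, the individual ray weights are bounded as well.

*Step 4: the inequality "$\ge$" in (11).* Let $v\in\mathcal V$, and put $\zeta_j:=\sum_{k\in\mathcal A_j}v_k(\chi_k,Q_k(x))$. By Step 2, $\zeta_j$ lies in the closure of $\mathcal N_j$. We choose $\zeta_j^\circ\in\mathcal N_j$, with first $1+d$ coordinates $M_j(P^\circ)$, such that

$$(1-\varepsilon)\zeta_j+\varepsilon\zeta_j^\circ\in\mathcal N_j\qquad(0<\varepsilon\le1).\tag{12}$$

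If $\Xi_j$ is finite, all its atoms are actual scenarios. Then $\zeta_j\in\mathcal N_j$, and any choice of $\zeta_j^\circ$ works.

If $\Xi_j$ is infinite, Assumption 2 places $M_j(P^\circ)$ in the relative interior of $\operatorname{cone}\{(1,\xi):\xi\in\Xi_j\}$, which is the projection of $\mathcal N_j$. A linear map sends the relative interior of a convex set onto the relative interior of its image [22, Theorem 6.6]. We may therefore take $\zeta_j^\circ$ in the relative interior of $\mathcal N_j$. The half-open segment from a relative interior point to a point of the closure stays in the set [22, Theorem 6.1], which gives (12).

Each point in (12) is a finite nonnegative combination of generators of $\mathcal N_j$, so it defines a finitely supported measure on $\Xi_j$. By convexity, the moments of these measures lie in $\mathcal C$. Together the measures form a distribution in $\mathfrak P$. Its expected recourse is at least the sum of the last coordinates in (12), and this sum tends to $\sum_kv_kQ_k(x)$ as $\varepsilon\to0$.

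(b) Omit the index $j$. The corner set is covered by at most $\binom{\ell}{d}$ parallelepipeds

$$\{\xi:0\le h_i-H_i\xi<\tau,\ i\in I\},$$

where $I$ indexes $d$ linearly independent rows. Each parallelepiped is a union of tiles. There are at most $\binom{\ell}{d-1}$ ray atoms.

On the closure of a parallelepiped, each $\varphi\in\Phi$ ranges over an interval whose length depends only on $\tau$, $H$ and the linear part of $\varphi$. The closure therefore meets at most $L$ hyperplanes on which a nonconstant $\varphi$ takes an integer value, where $L$ depends only on $(W,g,S,H)$. The tiles in the parallelepiped, and the vertices of their closures, are faces of this arrangement. An arrangement of $L$ hyperplanes in $\mathbb R^d$ has at most $(2L+1)^d$ faces. Each parallelepiped thus contributes at most $(2L+1)^{2d}$ point atoms.

If $d_1=d$, the point atoms are the integer points of the corner set. Within a parallelepiped, such a point is determined by $H_I\xi$, which takes at most $\tau^d$ values. For a box, $\tau=R$, there are at most $2^d$ choices of $I$, and there are at most $d$ rays. $\square$

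## 3. Distributionally robust integer L-shaped algorithm for TSDR-MIP

We now run the scheme of [2, 13] on the atoms. Write the subproblem of atom $k$ as

$$Q_k(x)=\min\{\hat g_k^Ty:\hat W_ky\ge\hat r_k-\hat T_kx,\ y\in Y_k\},\tag{13}$$

where $Y_k$ imposes the integrality restrictions. Its linear relaxation is dual feasible by Assumption 1; in (10), assign zero multipliers to the second group of constraints.

For $\bar x\in X$, define the affine function

$$\operatorname{dist}(x,\bar x):=\sum_{i:\bar x_i=0}x_i+\sum_{i:\bar x_i=1}(1-x_i).$$

If some subproblem is infeasible at $\bar x$, we use the *feasibility cut*

$$\operatorname{dist}(x,\bar x)\ge1.\tag{14}$$

Otherwise, let $\pi_k$ be dual optimal for the relaxation of (13) at $\bar x$, and put

$$C_k(x):=\pi_k^T(\hat r_k-\hat T_kx)+\big[Q_k(\bar x)-\pi_k^T(\hat r_k-\hat T_k\bar x)\big]\big(1-\operatorname{dist}(x,\bar x)\big).$$

This is a Benders cut with a correction of Laporte–Louveaux type. If $\bar v$ solves (5) with $u_k=Q_k(\bar x)$, the *optimality cut* is

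$$\theta\ge\sum_{k\in\mathcal A}\bar v_kC_k(x).\tag{15}$$

The *master problem* minimizes $c^Tx+\theta$ over $x\in X$, subject to all cuts generated so far. While it is feasible and has no optimality cut, we take any feasible $x$ as its solution and $-\infty$ as its value.

**Algorithm 1.** Integer L-shaped method on atoms

1. Construct $\mathcal A$ as in Section 2.3, and set $UB\leftarrow+\infty$.
2. Solve the master problem. If it is infeasible, stop and report that (1) is infeasible. Otherwise let $\bar x$ be its solution and $LB$ its value.
3. If $LB\ge UB$, stop and return the incumbent and $UB$.
4. Solve (13) at $\bar x$ for every $k\in\mathcal A$.
5. If some subproblem is infeasible, add (14) and go to Line 2.
6. Solve (5) with $u_k=Q_k(\bar x)$ to obtain $\bar v$.
7. If $c^T\bar x+\sum_k\bar v_kQ_k(\bar x)<UB$, set $UB$ to this value and make $\bar x$ the incumbent.
8. Add (15) and go to Line 2.

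### 3.1 Finite convergence

**Theorem 3 (Integer L-shaped method on atoms).** *Suppose that Assumptions 1–3 hold. Algorithm 1 returns an optimal solution and the exact optimal value of (1), or correctly reports that no $x\in X$ is feasible in all scenarios. It executes Line 4 at most $|X|$ times. Each iteration solves at most $|\mathcal A|$ subproblems and their relaxations and makes at most one oracle call, where $|\mathcal A|$ obeys the bounds of Theorem 2(b).*

*Proof.* Every line is a finite procedure. The master problem ranges over the finite set $X$, and the proof of Lemma 1(a) confines each subproblem to a box around a solution of its relaxation.

Consider an optimality cut generated at $\bar x$. The bracket in the definition of $C_k$ is nonnegative, and $1-\operatorname{dist}(x,\bar x)\le0$ for binary $x\ne\bar x$. Weak duality therefore gives $C_k(x)\le Q_k(x)$ on $X$, with equality at $\bar x$. Since $\bar v\in\mathcal V$, Theorem 2(a) yields

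$$\sum_k\bar v_kC_k(x)\le\mathcal Q(x)\quad(x\in X),\qquad\sum_k\bar v_kC_k(\bar x)=\mathcal Q(\bar x).$$

By the same theorem, a feasibility cut removes only a point with $\mathcal Q(\bar x)=+\infty$. The master problem is thus a relaxation of (1), and a finite $UB$ is the true objective value of the incumbent. Both stopping rules are correct.

Finally, suppose that the master problem returns a point $\bar x$ that was evaluated earlier. That point did not receive a feasibility cut, so it received an optimality cut that is tight at $\bar x$. Hence $LB\ge c^T\bar x+\mathcal Q(\bar x)\ge UB$, and the algorithm stops in Line 3. No point of $X$ is evaluated twice. $\square$

**Remark 2.** As in [2], the subproblems need not be solved to optimality in every iteration. Line 4 may use any routine that returns affine minorants of the $Q_k$ on $X$. We require only that, after finitely many calls at the same $\bar x$, it either detects infeasibility or certifies that all minorants are tight at $\bar x$. The oracle is then called with the values of the minorants, and $UB$ is updated only after certification. The cuts remain valid and each $\bar x$ is evaluated finitely often, so convergence remains finite.

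### 3.2 Other first-stage domains

Theorem 2 does not require $x$ to be binary or bounded.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal C$ is a rational polytope. Replace $X$ by $\{x\in\mathbb Z^{p_1}\times\mathbb R^{p-p_1}:Ax\ge b\}$, which may be unbounded. If $p_1=p$ or $d_1=d$, then (1) is equivalent to a rational mixed integer linear program with $|\mathcal A|$ second-stage blocks.*

*Proof.* Every $x\in X$ is admissible. Write $\mathcal V=\{v\ge0:Bv\le\hat b\}$ with rational data. Theorem 2(a) and linear programming duality turn (1) into

$$\min\big\{c^Tx+\hat b^T\mu:\ x\in X,\ \mu\ge0,\ (B^T\mu)_k\ge\hat g_k^Ty_k,\ \hat W_ky_k\ge\hat r_k-\hat T_kx,\ y_k\in Y_k\ \ (k\in\mathcal A)\big\}.\qquad\square$$

## 4. Limits of the reduction

**Example 1 (At least $\Delta^d$ scenarios can be necessary).** Let $\Delta\ge2$ be a power of two. Let $\mathfrak P$ contain all distributions on $\{0,\dots,U\}^d$, where $U\ge\Delta-1$. Use $d\log_2\Delta$ binary first-stage variables to encode an arbitrary shift $s(x)\in\{0,\dots,\Delta-1\}^d$. Define

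$$\mathcal Q(x,\xi):=\min\{\mathbf 1^Tu:u+\Delta y=\xi+s(x),\ u\ge0,\ y\in\mathbb Z^d\}=\sum_l\big((\xi_l+s_l(x))\bmod\Delta\big).$$

The problem separates by coordinates, and the circuit parameter in (8) equals $\Delta$.

The worst-case value $d(\Delta-1)$ is attained only when $\xi\equiv-\mathbf 1-s(x)\pmod\Delta$. Any subset of the support that reproduces $\mathcal Q(x)$ for all $x$ must therefore meet all $\Delta^d$ residue classes. For fixed $d$, Theorem 2(b) gives $O(\Delta^{3d})$ atoms on this family. Its exponent is thus within a factor of three of the best possible.

**Example 2 (Continuous decisions together with a continuous support).** Let $x\in[1/2,1]$ and $\xi\in[0,2]$ be continuous, with $\mathbb E\xi=1/2$. Let

$$\mathcal Q(x,\xi):=\min\{y:2y\ge\xi-x,\ y\ge0,\ y\in\mathbb Z\}.$$

This equals 1 if $\xi>x$ and 0 otherwise. Markov's inequality gives $\mathcal Q(x)\le1/(2x)$. Distributions on $\{0,x+\varepsilon\}$ approach this bound, so $\mathcal Q(x)=1/(2x)$; compare [25].

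The minimum of $x+\mathcal Q(x)$ is $\sqrt2$, which is not the value of any rational mixed integer linear program. The condition "$p_1=p$ or $d_1=d$" in Corollary 1 therefore cannot be dropped.

At the integer point $x=1$, the supremum $1/2$ is not attained. No finite set of actual scenarios is exact, even for this single decision.

**Example 3 (Quadratic moments).** Let $\xi\in\mathbb R$ satisfy $\mathbb E\xi=1$ and $\mathbb E\xi^2\le2$, and let the recourse be $\max\{\xi,0\}$. As in Scarf's bound [23],

$$\mathbb E\max\{\xi,0\}=\tfrac12(1+\mathbb E|\xi|)\le\tfrac12(1+\sqrt2),$$

with equality for a distribution on $\{-\sqrt2,\sqrt2\}$. The value is irrational. A finite rational linear reformulation is therefore impossible in general under variance constraints on a continuous support, even with linear recourse.

## 5. Concluding remarks

Under Assumptions 1–3, exact finite convergence of the distributionally robust integer L-shaped method needs neither a finite support nor relatively complete recourse. Mixed integer value functions satisfy a midpoint inequality within a polynomially bounded step. As a result, the worst case is determined by the corners and recession directions of the cells.

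The gain lies in the class of supports and in the number of subproblems per iteration. The bound $|X|$ on the number of iterations is the usual one for integer L-shaped methods. The number of atoms can be exponential in $d$, and we have not tested the algorithm computationally. Costs, recourse matrices and technology matrices may change between cells but not within a cell. The best exponent of $\Delta$ in Theorem 1 remains open.
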